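# The Trade-off Between Sparsity and Accuracy in Finite Step Performance Bounds for First-order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact $N$-step performance of a linear time-varying first-order method on smooth, strongly convex functions is the value of a semidefinite program whose multiplier couples $O(N^2)$ pairs of iterates. We determine how much accuracy is lost when only $s$ pairs may be coupled, the pairs being chosen optimally for the method. For $N\le s\le cN^2$, with $c$ a small absolute constant, the worst ratio between the sparse bound and the exact bound is

$$\exp\Big(\Theta\Big(\frac{N^2}{s}\log\frac{2s}{N}\Big)\Big).$$

The upper estimate holds for every method. The lower estimate is attained by specially constructed fixed-step methods, and an explicit method storing eight vectors attains it without the logarithm. The results concern the distance to the minimizer in unrestricted dimension, and proofs that use interpolation conditions at the query points and the minimizer.

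## I. Introduction

The worst case performance of a first-order method over a finite horizon can be computed by semidefinite programming. Drori and Teboulle [2] obtained upper bounds from $O(N)$ inequalities between iterates. Taylor, Hendrickx and Glineur [3] obtained the exact value by using all pairs. Lee and Seiler [1] removed the function values from the exact formulation. They showed that the resulting $(N+1)!$ cyclic monotonicity conditions can be collected into one doubly hyperdominant matrix with $N^2$ entries.

This paper asks how far that reduction can be continued. Suppose the matrix may couple only $DN$ pairs of iterates, that is, $D$ pairs per step. Conditions between an iterate and the minimizer are not counted. We prove the following, where $c>0$ is an absolute constant.

1. For every linear time-varying method and $1\le D\le N$, fewer than $2DN$ pairs certify the exact bound up to the factor $(5D)^{4\lceil N/D\rceil}$ (Theorem 1). The factor does not depend on the coefficients of the method or on the condition ratio.
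2. For $1\le D\le cN$, some fixed-step method has exact bound below $2$, while no choice of $DN$ pairs certifies a bound below $(2D)^{cN/D}$ (Theorem 2). An explicit time-varying method with eight state vectors gives $2^{cN/D}$.

In this range, the worst case price of using $D$ pairs per step is therefore a factor $1+\Theta(\log(2D)/D)$ per step.

Sparse certificates are known to be exact for particular methods; see [2], [4]. Das Gupta, Van Parys and Ryu [5] search for them numerically. The closest work is that of Berg Thomsen et al. [6], who minimize the number of inequalities needed for a relaxed target bound, by enumeration and by heuristics. Yoon, Ryu and Grimmer [7] show that the multipliers in the proof identity of an exactly optimal fixed-point method are uniquely determined by the method. None of these works bounds the loss of the best sparse certificate for an arbitrary method.

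Several tools are borrowed. Triangular factorization of the multiplier is used by Grimmer, Jo and Park [8]. Doubly hyperdominant matrices correspond to Laplacians of Eulerian graphs, whose Schur complements and cycle decompositions are used for sparsification in [9], [10]. Eulerian sparsifiers of optimal size are now known [11]. However, spectral approximation with $D$ edges per vertex has error of order $D^{-1/2}$ in general. We reach the order $\log(2D)/D$ by using causality instead. The loops in our lower bound share the rigidity seen in [7], which we make quantitative by a volume count of the kind familiar from matrix rigidity.

Section II states the problem, Section III develops the technical results, and Section IV proves the two theorems.

**Notation:** The Euclidean and operator norms are written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. We write $[X,Y]=XY-YX$. Matrices act blockwise on lists of vectors, and $\langle p,Hq\rangle=\sum_{i,j}H_{ij}\,p_i^\top q_j$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

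## II. Problem Statement

### A. Terminology

Fix $0<m<L<\infty$. Let $S_{m,L}$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^d$, where $d$ is arbitrary. As in [1], an *algorithm* has the form

$$x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k,\qquad u_k=\nabla f(y_k),$$

and has an optimal state corresponding to the minimizer. We shift both to the origin.

A *fixed-step algorithm* has the form $y_k=y_0-\sum_{j<k}h_{kj}u_j$. It is a special case in which the state stores $y_0$ and past gradients. Its initial memory is never read, so $\|x_0\|$ may be replaced by $\|y_0\|$ below.

Set $\alpha=2/(L+m)$ and $\rho=(L-m)/(L+m)$, and define

$$w_k=\frac{y_k-\alpha u_k}{\rho},\qquad p_k=y_k+w_k,\qquad q_k=y_k-w_k .$$

Then $p_k$ and $q_k$ equal $Ly_k-u_k$ and $u_k-my_k$, each multiplied by $2/(L-m)$. For $f\in S_{m,L}$, the map $y\mapsto(y-\alpha\nabla f(y))/\rho$ is nonexpansive.

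Each $y_k$ is a fixed linear function of $x_0,w_0,\dots,w_{k-1}$. A *trajectory* is any choice of $x_0,w_0,\dots,w_{N-1}$ in any dimension. It need not come from a function. The minimizer has index $*$, with $y_*=w_*=p_*=q_*=0$.

### B. Performance Bounds

The exact performance $b_*$ is the least $b$ such that $\|y_N\|\le b\|x_0\|$ for all $d$, all $f\in S_{m,L}$ and all initial states.

Let $\mathcal H_N$ be the cone of *doubly hyperdominant* matrices: those with nonpositive off-diagonal entries and nonnegative row and column sums. Let $E$ be a set of unordered pairs from $\{0,\dots,N-1\}$. Then $\mathcal H_N(E)$ denotes the matrices in $\mathcal H_N$ whose off-diagonal entries vanish outside $E$.

**Definition 1.** A matrix $H$ *certifies* the bound $b\ge0$ if every trajectory satisfies

$$\|y_N\|^2+\langle p,Hq\rangle\le b^2\|x_0\|^2. \tag{1}$$

The *sparse bound* $b_E$ is the infimum of the bounds certified by matrices in $\mathcal H_N(E)$.

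Up to a scaling of $H$, condition (1) is the linear matrix inequality in [1, Theorem 1]. That theorem states that $b_E=b_*$ when $E$ contains all pairs.

**Definition 2.** $\Gamma(N,s)$ is the least number such that every $N$-step algorithm admits a set $E$ with $|E|\le s$ and $b_E\le\Gamma(N,s)\,b_*$.

## III. Technical Results

### A. S-Procedure

The first lemma is a version of the lossless S-procedure used in [1], [3]. It applies to any system in which $y_k$ is a fixed linear function of $x_0,w_0,\dots,w_{k-1}$.

**Lemma 1.** Some positive diagonal matrix certifies a finite bound. Moreover, let $\mathcal K$ be a polyhedral cone containing the nonnegative diagonal matrices. Call a trajectory *$\mathcal K$-feasible* if $\langle p,Hq\rangle\ge0$ for all $H\in\mathcal K$. Then the infimum of the bounds certified by matrices in $\mathcal K$ equals the maximum of $\|y_N\|$ over $\mathcal K$-feasible trajectories with $\|x_0\|\le1$.

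*Proof.* Choose $C$ such that $\|y_k\|^2\le C(\|x_0\|^2+\sum_{j<k}\|w_j\|^2)$ for all $k$. Choose $h_{N-1},\dots,h_0$ with $h_j>C(1+\sum_{k>j}h_k)$, and then $b^2>C(1+\sum_kh_k)$. Since $p_k^\top q_k=\|y_k\|^2-\|w_k\|^2$, the matrix $\mathrm{diag}(h_k)$ satisfies (1) strictly for every nonzero trajectory.

Maximizing $\|y_N\|^2$ is a semidefinite program in the Gram matrix of the trajectory, with one constraint for each generator of $\mathcal K$. Its dual minimizes $b^2$ subject to (1). The dual is strictly feasible, so the values agree and the maximum is attained. ∎

### B. Doubly Hyperdominant Matrices

Associate with $H\in\mathcal H_N$ a directed graph on $\{*,0,\dots,N-1\}$. For distinct $i,j\ne*$, the arc weight is $\lambda_{ij}=-H_{ij}$. The weight $\lambda_{i*}$ is the $i$th row sum, and $\lambda_{*j}$ is the $j$th column sum.

The weights entering and leaving $i$ both total $H_{ii}$, so $\lambda$ is a nonnegative circulation. Conversely, every nonnegative circulation arises from a matrix in $\mathcal H_N$. With $v_*=0$, we have

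$$\langle p,Hq\rangle=\sum_{i\ne j}\lambda_{ij}\,p_i^\top(q_i-q_j),\qquad 2v^\top Hv=\sum_{i\ne j}\lambda_{ij}(v_i-v_j)^2. \tag{2}$$

Define

$$Q_{ij}=\|y_i-y_j\|^2-\|w_i-w_j\|^2+2(w_i+w_j)^\top(y_i-y_j).$$

Expanding gives $2p_i^\top(q_i-q_j)=Q_{ij}+g_i-g_j$, where $g_i=\|y_i\|^2-\|w_i\|^2-2y_i^\top w_i$. Hence

$$2\langle p,Hq\rangle=\sum_{i\ne j}\lambda_{ij}Q_{ij}. \tag{3}$$

The graph also relates $b_E$ to proofs that use function values. Add the pairwise inequalities of [3] at these $N+1$ points with weights $\lambda_{ij}$. The function values cancel exactly when $\lambda$ is a circulation, and the sum is then a positive multiple of (3). Our results therefore apply to that formulation as well.

The next lemma is Gaussian elimination; compare [8, Proposition 2.3] and [9]. Let $\Pi_k$ be the projection onto coordinates $0,\dots,k-1$.

**Lemma 2.** Let $H\in\mathcal H_N$ have positive row and column sums. Then $H=\Phi^\top\Psi$, where $\Phi$ and $\Psi$ are lower triangular with the same positive diagonal, and

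$$H_k:=\Phi^\top\Pi_k\Psi\in\mathcal H_N\qquad(0\le k\le N).$$

*Proof.* Write $H=\begin{bmatrix}H'&a\\ v^\top&h\end{bmatrix}$, with $h>0$ and $a,v\le0$. Take $(a^\top,h)/\sqrt h$ and $(v^\top,h)/\sqrt h$ as the last rows of $\Phi$ and $\Psi$. It remains to factor $H'-av^\top/h$.

This matrix has nonpositive off-diagonal entries. Since $0\le-v^\top\mathbf1/h<1$, its row sums are at least $H'\mathbf1+a>0$. The same argument applies to its column sums. Induction completes the factorization, and the successive remainders, padded with zeros, are the matrices $H_k$. ∎

### C. Sparsification on One Block

Fix $H$ as in Lemma 2, and put $\hat p=\Phi p$ and $\hat q=\Psi q$. Split $\{0,\dots,N-1\}$ into consecutive blocks $I_0,I_1,\dots$ of length $D$, the last possibly shorter.

Consider a block $I_j=\{k_0,\dots,k_1-1\}$, where $k_0=jD$. For $l<k_1$ set $\mu_l=2^{\,j-\lfloor l/D\rfloor}$, and define

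$$P_j=\sum_{l<k_0}\mu_l\big(\|\hat p_l\|^2+\|\hat q_l\|^2\big),\qquad U_j=\sum_{l\in I_j}\big(\|\hat p_l\|^2+\|\hat q_l\|^2\big).$$

The next lemma replaces the entire past of the block by at most $D$ indices. Because the weights $\mu_l$ grow into the past, the error has no dependence on $N$.

**Lemma 3.** There is an index set $V_j$ with $|V_j|\le2|I_j|$ and the following property. For each $k_0\le k\le k_1$, some $G_k\in\mathcal H_N$ supported on $V_j\times V_j$ satisfies, for all $p$ and $q$,

$$|\langle p,(H_k-G_k)q\rangle|\le\eta_j:=17D^2\big(\sqrt{P_jU_j}+P_j/2\big).$$

*Proof.* Only indices below $k_1$ are involved, so restrict $\Phi$ and $\Psi$ to them. Write $I=I_j$, $O=\{*,0,\dots,k_0-1\}$, and $\|\hat p\|_\mu^2=\sum_{l<k_1}\mu_l\|\hat p_l\|^2$.

*Step 1: a distance between indices.* Give $\Phi^{-1}$ and $\Psi^{-1}$ a zero row with index $*$, and define

$$\delta(i,i')^2=\sum_{l<k_1}\mu_l^{-1}\Big[\big((\Phi^{-1})_{il}-(\Phi^{-1})_{i'l}\big)^2+\big((\Psi^{-1})_{il}-(\Psi^{-1})_{i'l}\big)^2\Big].$$

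The Cauchy–Schwarz inequality gives

$$\|p_i-p_{i'}\|\le\delta(i,i')\|\hat p\|_\mu,\qquad \|q_i-q_{i'}\|\le\delta(i,i')\|\hat q\|_\mu. \tag{4}$$

The matrix $\Psi\Phi^{-1}$ has unit diagonal. Thus, for $v=\Phi^{-1}e_l$,

$$v^\top H_kv=e_l^\top\Pi_k\Psi\Phi^{-1}e_l\in\{0,1\}.$$

The same conclusion holds for $v=\Psi^{-1}e_l$. Let $\lambda$ be the circulation of $H_k$. The second identity in (2) yields

$$\sum_{i\ne i'}\lambda_{ii'}\,\delta(i,i')^2\le4\sum_{l<k_1}\mu_l^{-1}\le8D. \tag{5}$$

*Step 2: rerouting.* For $i\in I$, let $\pi(i)$ be a $\delta$-nearest element of $O$. Set $V_j=(I\cup\pi(I))\setminus\{*\}$. This set does not depend on $k$.

Decompose $\lambda$ into weighted simple directed cycles. Discard the cycles inside $O$ and keep those inside $I$. In every other cycle, consider each maximal run $i_1,\dots,i_a$ of vertices in $I$. Replace the cycle by one cycle per run, each with the original weight:

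$$\pi(i_1)\to i_1\to\dots\to i_a\to\pi(i_a)\to\pi(i_1).$$

The last arc is omitted if it is a loop. Let $G_k$ be the matrix of the resulting circulation.

The arcs within $I$ and the total flow through each vertex of $I$ are unchanged. Hence $\Delta=H_k-G_k$ vanishes on $I\times I$.

*Step 3: a uniform estimate.* Each resulting cycle consists of a path $v_0,\dots,v_\ell$ with $\ell\le D+1$, closed by the arc $v_\ell\to v_0$. Its contribution to (2), per unit weight, is

$$\sum_{t<\ell}(p_{v_t}-p_{v_\ell})^\top(q_{v_t}-q_{v_{t+1}}).$$

By (4), the absolute value of this sum is at most

$$\Big(\sum_{t<\ell}\delta(v_t,v_{t+1})\Big)^2\|\hat p\|_\mu\|\hat q\|_\mu\le(D+1)\sum_{t<\ell}\delta(v_t,v_{t+1})^2\,\|\hat p\|_\mu\|\hat q\|_\mu .$$

By the choice of $\pi$, each path arc is no longer than the original arc it replaces. Different runs of a cycle use different original arcs. Therefore (5) gives $|\langle p,G_kq\rangle|\le16D^2\|\hat p\|_\mu\|\hat q\|_\mu$.

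Also $|\langle p,H_kq\rangle|\le\|\hat p\|_\mu\|\hat q\|_\mu$, because $\mu_l\ge1$. Thus, for all $p$ and $q$,

$$|\langle p,\Delta q\rangle|\le17D^2\|\hat p\|_\mu\|\hat q\|_\mu. \tag{6}$$

*Step 4: removing the leading term.* Split $\hat p=\hat p^O+\hat p^I$ according to its coordinates. Put $p^O=\Phi^{-1}\hat p^O$ and $p^I=\Phi^{-1}\hat p^I$. Split $q$ in the same way using $\Psi$.

By triangularity, $p^I$ and $q^I$ are supported on $I$, so $\langle p^I,\Delta q^I\rangle=0$. Apply (6) to the other three terms. The two mixed products of norms total at most $\sqrt{P_jU_j}$, and the remaining product is at most $P_j/2$. ∎

### D. Loops with Gain at Most One

The lower bound is built from a small feedback system. Let $R$ be an invertible lower triangular $n\times n$ matrix with $R^\top R\in\mathcal H_n$ and with columns of $\ell_1$ norm at most $2$. Let $S$ be a signed shift: $Se_k=\pm e_{k+1}$ for $k<n$, and $Se_n=0$. The *loop* $(R,S)$ is

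$$R\xi=e_1x+SR\omega,\qquad z=e_n^\top R\omega. \tag{7}$$

Its input is $x$ and its output is $z$. Since $R^{-1}SR$ is strictly lower triangular, $\xi_k$ is determined by $x,\omega_1,\dots,\omega_{k-1}$.

**Lemma 4.** Suppose $\omega_k=\psi(\xi_k)$, where $\psi$ is nonexpansive and $\psi(0)=0$. Then $\|z\|\le\|x\|$.

*Proof.* The symmetric matrix $R^\top R\in\mathcal H_n$ is a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i-e_j)(e_i-e_j)^\top$. Hence $\|R\omega\|^2\le\|R\xi\|^2$. By (7), $\|R\xi\|^2=\|x\|^2+\|R\omega\|^2-\|z\|^2$. ∎

**Definition 3.** A loop is *$(s,\gamma)$-hard* if, for every set $F$ of at most $s$ pairs, (7) has a solution in some dimension with $\|x\|=1$, $\|z\|\ge\gamma$, and

$$\|\omega_i\|\le\|\xi_i\|\ \text{ for all } i,\qquad \|\omega_i-\omega_j\|\le\|\xi_i-\xi_j\|\ \text{ for }\{i,j\}\in F. \tag{8}$$

**Lemma 5.** Suppose a loop is not $(s,\gamma)$-hard. Then there is a symmetric $H\in\mathcal H_n$, coupling at most $s$ pairs, such that $W=R^{-\top}HR^{-1}$ and $Z=W-S^\top WS$ satisfy

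$$W\succeq I,\qquad Z\succeq0,\qquad \operatorname{Tr}Z\le\gamma^2,\qquad \|H\|\le8\gamma^2.$$

*Proof.* Take a set $F$ for which Definition 3 fails. Apply Lemma 1 to the loop, with $(x,\xi,\omega,z)$ in the roles of $(x_0,y,w,y_N)$. Use the cone generated by all $e_ie_i^\top$ and by $(e_i-e_j)(e_i-e_j)^\top$ for $\{i,j\}\in F$. Feasibility for this cone is exactly (8).

The maximum in Lemma 1 is below $\gamma$, so some $H$ in the cone certifies $\gamma$. With $v=R\omega$, this says that for all $x\in\mathbb R$ and $v\in\mathbb R^n$,

$$v_n^2+(e_1x+Sv)^\top W(e_1x+Sv)-v^\top Wv\le\gamma^2x^2.$$

Setting $v=0$ gives $W_{11}\le\gamma^2$. Setting $x=0$ gives $Z\succeq e_ne_n^\top$. The trace of $Z$ telescopes to $W_{11}$, and

$$W=\sum_{k=0}^{n-1}(S^\top)^kZS^k\succeq I.$$

Since $Z\succeq0$, the diagonal of $W$ is nonincreasing. Thus $|W_{ij}|\le\gamma^2$ for all $i,j$. The bound on the columns of $R$ gives $H_{ii}\le4\gamma^2$, and diagonal dominance gives $\|H\|\le8\gamma^2$. ∎

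### E. Construction of Hard Loops

The first construction shows that a sparse certificate nearly determines its loop, and that there are too few sparse certificates to cover all loops. It uses a known volume estimate [12]: the unit ball of the nuclear norm in $\mathbb R^{\nu\times\nu}$ has volume at most $(C_0\nu^{-3/2})^{\nu^2}$, where $C_0$ is absolute.

**Lemma 6.** For every sufficiently large $n$ divisible by $4$, some loop of size $n$ is $(n^2/256,\,n^{1/8})$-hard.

*Proof.* Put $s=n^2/256$, $\gamma=n^{1/8}$, $h=n/2$ and $\nu=n/4$. Let $S$ and $T$ be the unsigned shifts of sizes $n$ and $h$.

*Step 1: a family of loops.* For $X_0\in[0,\frac1{2n}]^{\nu\times\nu}$, let $X$ be the $h\times h$ matrix with $X_{2i-1,j}=(X_0)_{ij}$ and all other entries zero. Define

$$R=\begin{bmatrix}R_0&0\\-X&I\end{bmatrix},\qquad R_0=I-\frac{T+T^2+\dots+T^{h-1}}{2n}.$$

Then $R=I-Y$, where $Y$ is strictly lower triangular with entries in $[0,\frac1{2n}]$.

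The matrix $Y^\top Y$ is supported on the leading $h\times h$ block and has entries at most $\frac1{4n}$. On that block, the off-diagonal entries of $Y+Y^\top$ equal $\frac1{2n}$. Thus $R^\top R$ has nonpositive off-diagonal entries. Its row sums are at least $1/2$, and the columns of $R$ have $\ell_1$ norm at most $3/2$. So $(R,S)$ is a loop. We also have $\|R^{-1}\|\le2$, $\|R_0\|\le3/2$ and $\|X\|\le1/2$.

*Step 2: a certificate nearly determines $X_0$.* Suppose this loop is not $(s,\gamma)$-hard, and take $H,W,Z$ from Lemma 5. Then $\|W\|\le32\gamma^2$. From $SS^\top=I-e_1e_1^\top$ we obtain

$$[S,W]=SZ-e_1e_1^\top WS,\qquad \|[S,W]\|_{\rm nuc}\le33\gamma^2.$$

The matrices $S$ and $\mathrm{diag}(T,T)$ differ by a rank one matrix of norm one. Hence every $h\times h$ block $W^{ab}$ of $W$ satisfies $\|[T,W^{ab}]\|_{\rm nuc}\le97\gamma^2$.

The identity $H=R^\top WR$ gives $H^{22}=W^{22}\succeq I$ and $H^{21}=W^{21}R_0-W^{22}X$. Since $T$ commutes with $R_0$,

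$$[T,H^{21}]=[T,W^{21}]R_0-[T,W^{22}]X-H^{22}[T,X].$$

Writing $\Omega(H)=(H^{22})^{-1}[T,H^{21}]$, we conclude that

$$\|[T,X]+\Omega(H)\|_{\rm nuc}\le194\gamma^2. \tag{9}$$

*Step 3: counting.* Let the *type* of $H$ consist of its support and the integers $\lfloor n^2|H_{ij}|\rfloor$. Since $|H_{ij}|\le8\gamma^2$, there are at most $2^{n^2}n^{3(s+n)}$ types for large $n$.

Suppose $X_0$ and $X_0'$ yield matrices $H$ and $H'$ of the same type. Then $\|H-H'\|\le1/n$. Using $H^{22},H'^{22}\succeq I$ and $\|H'\|\le8\gamma^2$, we get

$$\|\Omega(H)-\Omega(H')\|_{\rm nuc}\le h\,\frac{2+16\gamma^2}{n}\le9\gamma^2.$$

By (9), $\|[T,X-X']\|_{\rm nuc}\le400\gamma^2$. The even rows of this commutator are those of $T(X-X')$, and they contain $X_0-X_0'$ as a submatrix. Therefore $\|X_0-X_0'\|_{\rm nuc}\le400\gamma^2$.

The parameters $X_0$ whose loops are not hard are thus covered by one nuclear norm ball of radius $400\gamma^2$ per type. The total volume of these balls, divided by the volume of the cube, is at most

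$$2^{n^2}n^{3(s+n)}\big(800\,C_0\,n\gamma^2\nu^{-3/2}\big)^{\nu^2}
=\exp\Big(\big(\tfrac3{256}-\tfrac1{64}\big)n^2\log n+O(n^2)\Big).$$

This is less than one for large $n$, so some loop is hard. ∎

The second construction is explicit and uses only two running averages.

**Lemma 7.** Let $\Lambda=300$, $n\ge\Lambda^2$ and $\beta=1-\Lambda/n$. Let $Se_k=(-1)^ke_{k+1}$ for $k<n$. Let $R=I-Y$, where $Y_{ij}=(1-\beta)\beta^{i-j-1}$ for $i>j$ and $Y_{ij}=0$ otherwise. Then $(R,S)$ is a $(c_1n^2,2)$-hard loop, for an absolute constant $c_1>0$.

*Proof.* The column sums of $Y$ are at most one. For $i<j<k$ we have $Y_{ki}\le Y_{ji}$, so

$$(R^\top R)_{ij}=-Y_{ji}+\sum_{k>j}Y_{ki}Y_{kj}\le0.$$

The vector $v=R\mathbf1$ has positive decreasing entries $v_k=\beta^{k-1}$, so $R^\top v\ge0$. Thus $(R,S)$ is a loop. Direct multiplication shows that $R^{-1}$ has unit diagonal and that all its entries below the diagonal equal $\Lambda/n$.

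Suppose the loop is not $(s,2)$-hard. Take $H,W,Z$ from Lemma 5, so that $\|H\|\le32$ and $\operatorname{Tr}Z\le4$. We show that the entries $H_{ij}$ with $i-j$ odd have a large absolute sum but a bounded sum of squares.

*The absolute sum.* We have $\|v\|^2\le n/\Lambda$. The partial sums of the alternating vector $Sv$ have absolute value at most one. Hence $\|R^{-1}Sv\|\le\|v\|+\Lambda/\sqrt n\le2\sqrt{n/\Lambda}$, and

$$\mathbf1^\top H\mathbf1=v^\top Zv+(R^{-1}Sv)^\top H(R^{-1}Sv)\le132\,n/\Lambda\le n/2.$$

Let $\chi_k=(-1)^k$. Then $\chi_k(Y\chi)_k\le0$, so $|(R\chi)_k|\ge1$. Since $W\succeq I$, it follows that $\chi^\top H\chi\ge n$. Subtracting the two estimates gives

$$\sum_{i-j\text{ odd}}|H_{ij}|\ge n/4.$$

*The sum of squares.* Since $\|R^{-1}-I\|_F\le\Lambda$, we have $\|W-H\|_F\le32(2\Lambda+\Lambda^2)$. Therefore

$$\|H-S^\top HS\|_F\le C_1:=4+64(2\Lambda+\Lambda^2).$$

For $i-j$ odd, the $(i,j)$ entry of this matrix is $H_{ij}+H_{i+1,j+1}$, with out-of-range entries read as zero. Both terms are nonpositive, so $\sum_{i-j\text{ odd}}H_{ij}^2\le C_1^2$.

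The Cauchy–Schwarz inequality now gives $2s\ge n^2/(16C_1^2)$. Take $c_1=1/(33C_1^2)$. ∎

## IV. Sparse Performance Bounds

### A. A Guarantee for Every Algorithm

**Theorem 1.** For every algorithm and all integers $1\le D\le N$, there is a set $E$ with $|E|\le(2D-1)N$ and

$$b_E\le(5D)^{4\lceil N/D\rceil}\,b_* .$$

*Proof.* Fix $b>b_*$. Take a matrix in $\mathcal H_N$ that certifies a smaller bound, and mix in a small proportion of the diagonal certificate from Lemma 1. This gives $H\in\mathcal H_N$ that certifies $b$ and has positive row and column sums.

Factor $H$ by Lemma 2, and set

$$r=\frac{\hat p+\hat q}2,\qquad t=\frac{\hat p-\hat q}2,\qquad \sigma_k=\langle p,H_kq\rangle=\sum_{l<k}\big(\|r_l\|^2-\|t_l\|^2\big).$$

Put $r_N=y_N$. We claim that every trajectory satisfies

$$\|r_k\|^2+\sigma_k\le b^2\|x_0\|^2\qquad(0\le k\le N). \tag{10}$$

For $k=N$ this is (1), so let $k<N$. Because $\Phi$ and $\Psi$ have the same diagonal, $r_l$ depends only on $x_0,w_0,\dots,w_{l-1}$. Moreover, $t_l$ equals $\Phi_{ll}w_l$ plus a function of the same variables. We may therefore reset $w_k,\dots,w_{N-1}$ in turn so that $t_l=0$ for $l\ge k$. This leaves $r_k$ and $\sigma_k$ unchanged and makes $\sigma_N\ge\sigma_k+\|r_k\|^2$. Applying (1) proves (10).

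Let $E$ consist of all pairs contained in one of the sets $V_j$ of Lemma 3. Then

$$|E|\le\sum_j|I_j|\,(2|I_j|-1)\le(2D-1)N.$$

Consider an $\mathcal H_N(E)$-feasible trajectory with $\|x_0\|\le1$, and a block $I_j=\{k_0,\dots,k_1-1\}$. Since $\langle p,G_kq\rangle\ge0$, Lemma 3 and (10) give

$$\sigma_k\ge-\eta_j,\qquad \|r_k\|^2\le b^2+\eta_j\qquad(k_0\le k\le k_1). \tag{11}$$

Also $\sigma_{k_0}\le P_j/2\le\eta_j$. It follows that

$$U_j=4\sum_{l\in I_j}\|r_l\|^2-2\sigma_{k_1}+2\sigma_{k_0}\le4Db^2+8D\eta_j .$$

By the arithmetic–geometric mean inequality,

$$8D\eta_j=136D^3\sqrt{P_jU_j}+68D^3P_j\le \tfrac12U_j+9316\,D^6P_j.$$

Hence $U_j\le8Db^2+18632\,D^6P_j$.

Let $J=\lceil N/D\rceil$. We have $P_0=0$ and $P_{j+1}=2(P_j+U_j)$, where the last relation also defines $P_J$. Therefore

$$P_{j+1}+b^2\le(200D^3)^2(P_j+b^2).$$

Finally, $\eta_{J-1}\le17D^2(P_{J-1}+U_{J-1})\le9D^2P_J$. Using (11) at $k=N$ gives

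$$\|y_N\|^2\le9D^2(P_J+b^2)\le9D^2(200D^3)^{2J}b^2 .$$

Lemma 1 now yields $b_E\le(5D)^{4J}b$. There are finitely many sets $E$, so one of them works along a sequence $b\downarrow b_*$. ∎

The proof selects $E$ from a nearly optimal dense certificate. It shows that a short proof exists, but does not find one without first solving the dense problem.

### B. Worst Case Algorithms

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all $\theta>0$ and all integers $N,D$ with $1\le D\le cN$.

(a) There is an $N$-step fixed-step algorithm with $b_*\le\rho+\theta$ and

$$b_E\ge\theta\,(2D)^{cN/D}\quad\text{for every $E$ with } |E|\le DN.$$

(b) There is an $N$-step fixed-step algorithm, with a time-varying realization storing eight vectors, such that $b_*\le\rho+\theta$ and $b_E\ge\theta\,2^{cN/D}$ for every such $E$. It is explicit apart from one sufficiently small parameter.

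For $\theta<1-\rho$, these algorithms strictly contract the distance to the minimizer.

*Proof.* Start from an $(s,\gamma)$-hard loop of size $n$ with $\gamma\ge2$. Let $M=\lfloor(N-1)/(2n+2)\rfloor$.

*Step 1: the algorithm.* First evaluate $u_0=\nabla f(y_0)$. Define base points $\zeta_l=y_0+l\alpha u_0$ for $l=1,\dots,2M$. For a small $\varepsilon>0$, define

$$\varphi_l(\xi)=\frac1\rho\Big(\xi-\frac\alpha\varepsilon\big[\nabla f(\zeta_l+\varepsilon\xi)-\nabla f(\zeta_l)\big]\Big).$$

This is the difference of the values of $w$ at $\zeta_l+\varepsilon\xi$ and $\zeta_l$, divided by $\varepsilon$. Thus $\varphi_l$ is nonexpansive and $\varphi_l(0)=0$.

Set $x^1=u_0/L$. Stage $t=1,\dots,M$ runs the loop (7) with input $x^t$ and

$$\omega_k=\varphi_{2t}\big(\varphi_{2t-1}(\xi_k)\big).$$

Its output is $x^{t+1}$. Each stage uses $2n+2$ gradients, including those at its two base points. Any remaining evaluations are made at $y_0$ and ignored. The algorithm returns

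$$y_N=y_0-\alpha u_0+\theta x^{M+1}.$$

All loop variables are fixed linear combinations of earlier gradients, so this is a fixed-step algorithm. Lemma 4 gives $\|x^{M+1}\|\le\|x^1\|\le\|y_0\|$. Hence $b_*\le\rho+\theta$ for every $\varepsilon$.

*Step 2: a trajectory with large output.* Let $|E|\le sM/2$. Let $F_t$ consist of the pairs of $E$ that join two of the $n$ queries $\zeta_{2t-1}+\varepsilon\xi_k$ of stage $t$. At least $M/2$ stages have $|F_t|\le s$.

In those stages, choose a solution of (7) from Definition 3 with $F=F_t$. In the others, choose $\omega=\xi$, which satisfies (8) and has $\|z\|=\|x\|$. Place all these solutions in one space $\mathbb R^{d'}$.

Take a unit vector $y_0\in\mathbb R^{d'}$ and set $w_0=0$. Then $u_0=y_0/\alpha$, $\zeta_l=(1+l)y_0$ and $\|x^1\|\ge1/2$. Scale the chosen solutions and apply orthogonal maps so that the first input is $x^1$ and each later input is the preceding output. This gives $\|x^{M+1}\|\ge\gamma^{M/2}/2$. None of these choices depends on $\varepsilon$.

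Now work in $\mathbb R^{d'}\oplus\mathbb R^{d'}$, with all the above vectors in the first summand. Let $\omega_k'$ be the copy of $\omega_k$ in the second summand. Assign the following values.

| Query | Value of $w$ |
|---|---|
| $y_0$ or a base point | $0$ |
| $\zeta_{2t-1}+\varepsilon\xi_k$ | $\varepsilon\omega_k'$ |
| $\zeta_{2t}+\varepsilon\omega_k'$ | $\varepsilon\omega_k$ |

With these values the algorithm reproduces the chosen loop solutions, and $y_N=\theta x^{M+1}$.

*Step 3: feasibility.* By (3), it suffices to check $Q_{ij}\ge0$ when $\{i,j\}\in E$ or when one index is $*$. Group the indices into clusters: the index $*$, the queries at $y_0$, and each base point together with its $n$ nearby queries.

As $\varepsilon\to0$, the clusters converge to distinct integer multiples of $y_0$, and all $w_i$ tend to zero. Thus $Q_{ij}>0$ between different clusters once $\varepsilon$ is small.

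Within a cluster, the values of $w$ are orthogonal to the differences of the query points. So $Q_{ij}=\|y_i-y_j\|^2-\|w_i-w_j\|^2$ there. This vanishes in the clusters of $y_0$ and $\zeta_{2t}$. In the cluster of $\zeta_{2t-1}$, condition (8) makes it nonnegative for every pair in $E$, including pairs that contain the base point.

There are finitely many sets $E$, so one value of $\varepsilon$ works for all of them. Lemma 1 gives

$$b_E\ge\tfrac12\,\theta\,\gamma^{M/2}\qquad\text{whenever }|E|\le sM/2. \tag{12}$$

*Step 4: parameters.* Put $c_2=\min(1/256,c_1)$. Fix a multiple $K$ of $4$ with $K\ge8/c_2$, large enough that Lemmas 6 and 7 apply to all multiples of $K$. Set

$$n=KD,\qquad s=c_2n^2,\qquad c=\frac1{128K}.$$

If $D\le cN$, then $N\ge128n$ and $M\ge N/(4n)\ge4$. Hence $sM/2\ge c_2nN/8\ge DN$, and (12) gives

$$b_E\ge\theta\gamma^{M/4}\ge\theta\gamma^{N/(16KD)}.$$

Lemma 6 provides $\gamma=n^{1/8}\ge\max\{2,(2D)^{1/8}\}$, which proves (a).

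Lemma 7 provides $\gamma=2$, which gives the bound in (b). For that loop, write $\bar\xi=Y\xi$ and $\bar\omega=Y\omega$. Then (7) becomes

$$\bar\xi_{k+1}=\beta\bar\xi_k+(1-\beta)\xi_k,\qquad \bar\omega_{k+1}=\beta\bar\omega_k+(1-\beta)\omega_k,$$

$$\xi_{k+1}=\bar\xi_{k+1}+(-1)^k(\omega_k-\bar\omega_k),$$

with $\xi_1=x$, $\bar\xi_1=\bar\omega_1=0$ and $z=\omega_n-\bar\omega_n$. It therefore suffices to store $y_0$, $u_0$, the two current base gradients, $\bar\xi_k$, $\bar\omega_k$, $\xi_k$ and $\varphi_{2t-1}(\xi_k)$. ∎

### C. The Trade-off

**Corollary 1.** There are absolute constants $c',C'>0$ such that, for all $0<m<L$ and $N\le s\le c'N^2$,

$$c'\,\frac{N^2}{s}\log\frac{2s}{N}\;\le\;\log\Gamma(N,s)\;\le\;C'\,\frac{N^2}{s}\log\frac{2s}{N}.$$

*Proof.* For the upper bound, apply Theorem 1 with $D=\lfloor(s/N+1)/2\rfloor$. This choice satisfies $(2D-1)N\le s$ and $s/(3N)\le D\le s/N$.

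For the lower bound, apply Theorem 2(a) with $\theta=1$ and $D=\lceil s/N\rceil\le2s/N$. It gives $\Gamma(N,s)\ge\frac12(2D)^{cN/D}$. If $c'$ is small, then $cN/D\ge2$, so $\Gamma(N,s)\ge(2D)^{cN/(2D)}$. ∎

For example, $N$ pairs lose $e^{\Theta(N)}$ in the worst case, and $N^{3/2}$ pairs lose $N^{\Theta(\sqrt N)}$. A small fixed fraction of all pairs loses a fixed power of $N$.

A conic combination of $D$ of the permutation constraints in [1] couples at most $DN$ pairs. Theorem 2 therefore also bounds the accuracy of any Birkhoff decomposition with $D$ terms.

## V. Conclusion

We have determined, up to constants in the exponent, how much accuracy is lost by making the multiplier of [1] sparse. For $1\le D\le cN$, the worst case loss with $D$ pairs per step is $(2D)^{\Theta(N/D)}$. Consecutive blocks, each supplemented by at most one earlier iterate per step, attain this order for every algorithm. No other choice of pairs has a better worst case order.

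The hard algorithms are time-varying and use finite differences with large coefficients, and we have not optimized the constants. The lower bound does not cover proofs that introduce auxiliary evaluation points. It remains open whether such points, or a restriction to time-invariant algorithms of fixed order, change the trade-off.
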